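# Learning Read-Once Formulas over Arbitrary Bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether read-once formulas can be learned efficiently with membership and equivalence queries whenever their individual gates can. For monotone gates the answer is yes, at any depth and fan-in, provided the basis is closed under fixing inputs. For general gates it is no. Bshouty, Hancock and Hellerstein learn read-once formulas over gates of fan-in $k$ with $O(n^{k+2})$ membership queries, and we show that the exponent must grow linearly with $k$. For every $\gamma>0$, a polynomial-time learner that asks at most $n^{\lfloor (k+2)/4\rfloor-\gamma}$ membership queries would learn all Boolean formulas, and hence factor Blum integers. When equivalence queries must be proper, we prove an unconditional lower bound of $\Omega(n^k)$ queries.

## 1 Introduction

Read-once formulas, in which no variable occurs twice, are a standard example of the power of membership queries. From random examples alone, they are as hard to learn as general Boolean formulas (Kearns et al., 1987). With membership and equivalence queries, read-once formulas over AND, OR and NOT can be identified exactly in polynomial time (Angluin et al., 1993).

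Later work enlarged the set of permitted gates, called the *basis*. Bshouty et al. (1994) handled threshold gates, and Hancock et al. (1994) handled perceptrons in the PAC model with membership queries. Bshouty, Hancock and Hellerstein (1995) handled all symmetric gates, as well as arbitrary gates of any constant fan-in $k$. Their algorithm for the latter asks $O(n^{k+2})$ membership queries on $n$ variables. On the negative side, cryptographic assumptions rule out efficient learning when variables may be read three times (Angluin and Kharitonov, 1995) or, over the larger bases, twice (Bshouty et al., 1995).

These results leave open whether a general principle is at work: *if single gates from a basis are efficiently learnable, are read-once formulas over that basis efficiently learnable too?* The most basic test case is that of arbitrary gates of fan-in $k$. One such gate is learned with $2^k$ queries, so the principle would give a learner with running time $2^{O(k)}n^{O(1)}$. To our knowledge, it has not been determined whether the exponent of $n$ can be made independent of $k$.

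We settle both questions, the negative parts under standard cryptographic assumptions. First, the principle holds for every basis of monotone gates that is closed under fixing inputs, even if the leaves of the formula are negated in an unknown way. Our algorithm uses the learner for single gates as a black box. It learns read-once compositions of monotone DNFs in polynomial time, and read-once formulas over unate gates of fan-in $k$ with $O(n^5+2^kn^4)$ queries.

The algorithm rests on the decomposition of a Boolean function into modules (Ashenhurst, 1959; Birnbaum and Esary, 1965). As in work on functions given by an explicit monotone DNF (Bioch, 2005), a candidate module is enlarged one variable at a time. We show how to find the next variable with membership queries alone, knowing nothing about the gates except that they are monotone.

Second, the principle fails without monotonicity. Unless general formulas are learnable, every polynomial-time learner for fan-in $k$ needs $n^{\Omega(k)}$ membership queries, whatever hypotheses it uses. Thus the polynomial-time result of Bshouty et al. (1995) cannot be extended to arbitrary gates of any unbounded fan-in.

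Like Kearns et al. (1987), we replace each occurrence of a variable by a separate copy. The reductions for read-thrice and read-twice formulas spend the additional reads on testing that the copies agree. We have no additional read, and a wire carries one bit, so it cannot report both a value and the outcome of a test. We therefore use gates that answer a small disagreement by *negating* their output, and we hide the resulting formula among many decoy tests.

Finally, we consider learners whose hypotheses must themselves be read-once formulas of fan-in $k$. They need $\Omega(n^k)$ queries, with no assumption and no limit on computation time. The same order of growth is known for checking tests (Chistikov, 2012), but lower bounds on checking tests do not apply to learners with equivalence queries.

## 2 Preliminaries

A *basis* $\mathcal B$ is a family of Boolean functions, called gates, each with an associated size. We call $\mathcal B$ *closed* if renaming the inputs of a gate, or fixing some of them to constants, yields a gate of $\mathcal B$ of no greater size. Here a fixed input may be either dropped or kept as a dummy. Decision trees and monotone DNFs, with their usual sizes, form closed bases.

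**Definition 1.** A *read-once formula over $\mathcal B$* on a set $V$ of $n$ variables is a rooted tree whose internal nodes are labelled by gates of $\mathcal B$ and whose leaves are labelled by literals of distinct variables. Not every variable need occur. We write $\mathcal R_k$ for the class of functions computed by read-once formulas over arbitrary gates of fan-in at most $k$.

A *membership query* returns the value of the target $f$ on a chosen assignment. An *equivalence query* presents a Boolean circuit $h$. It is accepted if $h=f$, and is otherwise answered with an assignment on which $h$ and $f$ differ. It is *proper* if $h$ belongs to the class being learned. An *exact learner* must end with an accepted equivalence query.

A *PAC learner* asks membership queries and receives labelled examples from an unknown distribution. For every target and distribution it must output, with probability at least $3/4$, a circuit with error at most $1/4$. A polynomial-time exact learner yields a polynomial-time PAC learner that asks no additional membership queries (Angluin, 1988). It therefore suffices to prove computational lower bounds for PAC learners.

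**Definition 2.** We say that *formulas are hard to learn* if no algorithm does the following in time polynomial in $m$ and $s$: given membership queries and random examples, under an arbitrary distribution, for an AND/OR/NOT formula with $m$ variables and at most $s$ leaves, output with probability at least $1/2$ a circuit with error at most $1/4$.

**Remark 3.** By boosting (Schapire, 1990), the constants in Definition 2 are immaterial. Angluin and Kharitonov (1995) proved that formulas are hard to learn if any one of the following is intractable: inverting RSA, deciding quadratic residuosity, or factoring Blum integers.

A *witness* for a variable $v$ in a function $f$ is an assignment on which flipping $v$ changes $f$. Witnesses are the justifying assignments of the earlier literature on read-once formulas. Given two assignments with different values, we find a witness for one of the variables on which they differ by flipping these variables one at a time.

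## 3 Modules of Formulas with Monotone Gates

In this section and the next, the target $f$ is computed by a fixed read-once formula with monotone gates. A witness for a variable then reveals the sign of its literal. Once a variable has a known witness, we encode its values so that $1$ makes its literal true.

For a set $A$ of at least two variables occurring in the formula, let $\Lambda(A)$ be the set of variables below their lowest common ancestor. If $A=\Lambda(A)$, then all assignments to the other variables that leave a nonconstant function of $A$ leave the same function. Two different nonconstant functions thus prove that $\Lambda(A)$ is larger than $A$. The next lemma extracts a missing variable from such a proof.

**Lemma 4.** *Let $F$ be obtained from $f$ by fixing the variables outside a set $W$. Let $A\subseteq W$ consist of at least two variables with known witnesses in $f$. Suppose we are given assignments $c,c'$ to $W\setminus A$ and an assignment $\alpha$ to $A$ such that $F(\cdot,c)$ and $F(\cdot,c')$ are nonconstant and differ at $\alpha$. Then $O(n^2)$ membership queries and polynomial time suffice to find a variable in $(\Lambda(A)\cap W)\setminus A$, together with a witness for it.*

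*Proof.* We may assume $F(\alpha,c)=0$ and $F(\alpha,c')=1$. For an assignment $u$ to $W\setminus A$, put
$$\tau(u)=F(\mathbf 0,u)+F(\alpha,u)+F(\mathbf 1,u).$$
Since $F$ is monotone in $A$, we have $\tau(c)=1$ and $\tau(c')=2$.

Call a variable of $W\setminus A$ *inner* if it lies in $\Lambda(A)$, and *outer* otherwise. Let $G(y,u)$ be the value at the lowest common ancestor of $A$. It does not depend on the outer variables, and
$$F(y,u)=\sigma_u(G(y,u)),$$
where $\sigma_u$ depends only on the outer variables and is the constant $0$, the identity, or the constant $1$. Define $\tau'$ from $G$ as $\tau$ was defined from $F$. In the three cases, $\tau(u)$ equals $0$, $\tau'(u)$ and $3$, respectively.

As long as some variable on which $c$ and $c'$ differ can be flipped in $c$ without changing $\tau(c)$, flip it. This takes $O(n^2)$ queries. Let $D$ be the set on which $c$ and $c'$ still differ. We still have $\tau(c)=1$ and $\tau(c')=2$. Hence $\sigma_c$ and $\sigma_{c'}$ are the identity, $\tau'(c)=1$, and $\tau'(c')=2$.

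Write $c^x$ for $c$ with $x$ flipped. Every $x\in D$ satisfies $\tau(c^x)\ne1$, which provides a witness for $x$. Flipping an outer variable leaves $\tau'$ unchanged, and so gives $\tau\in\{0,1,3\}$. Thus, if $\tau(c^x)=2$ for some $x$, then $x$ is inner and we return it. Otherwise $D$ is the union of
$$X=\{x\in D:\tau(c^x)=3\}\quad\text{and}\quad Y=\{y\in D:\tau(c^y)=0\}.$$
Passing from $c$ to $c'$ makes the literals of $X$ true and those of $Y$ false. Since $\tau'$ is monotone in the literals and $\tau'(c')>\tau'(c)$, some $x_0\in X$ is inner. Since $\tau'(c^{x_0})=3>\tau'(c')$, some $y_0\in Y$ is inner as well.

Now form a directed graph on $D$. For each $x\in X$ and $y\in Y$, evaluate $\tau$ on $c$ with both $x$ and $y$ flipped. Add the arc $x\to y$ if the value is $3$, and the arc $y\to x$ otherwise.

If $x$ is outer and $y$ is inner, the flip of $x$ makes $\sigma$ the constant $1$, regardless of $y$. The arc is then $x\to y$. If $y$ is outer and $x$ is inner, then $\sigma$ is the constant $0$ and the arc is $y\to x$. Consequently, no arc leads from an inner variable to an outer one, and every outer variable in $D$ has an arc to $x_0$ or to $y_0$.

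A strongly connected component with no outgoing arc therefore contains no outer variable. We return any variable of such a component. ∎

The learner stores a set $J$ of variables with witnesses. For each pair of distinct $i,j\in J$, it also stores a set $K(i,j)$ satisfying
$$\{i,j\}\subseteq K(i,j)\subseteq J\cap\Lambda(\{i,j\}). \tag{1}$$

**Definition 5.** Let $W\subseteq V$. A set $A\subseteq J\cap W$ is *stable in $W$* if $|A|\ge2$ and $K(i,j)\cap W\subseteq A$ for all distinct $i,j\in A$.

If $|J\cap W|\ge2$, then $J\cap W$ is stable. A smallest stable set can be computed in polynomial time by closing each pair under the rule in Definition 5. However incomplete the sets $K(i,j)$ are, such a set involves only one gate.

**Lemma 6.** *Let $A$ be a smallest stable set in $W$. Then $\Lambda(\{i,j\})=\Lambda(A)$ for all distinct $i,j\in A$, and the members of $A$ lie below distinct children of a single node. Every nonconstant function obtained from $f$ by fixing $V\setminus A$ arises from the gate at that node by fixing and renaming inputs.*

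*Proof.* Let $i,j\in A$ be distinct. By (1), the set $A\cap\Lambda(\{i,j\})$ is stable in $W$, so it equals $A$. Hence every pair in $A$ has the same lowest common ancestor, which gives the first assertion.

Now fix $V\setminus A$. Each child of that ancestor computes a monotone function of at most one variable, and thus a constant or the variable itself. The part of the formula above the ancestor acts as a constant or as the identity. It acts as the identity if the resulting function is nonconstant. ∎

## 4 Learning Formulas with Monotone Gates

Let $\mathcal B$ be a closed basis of monotone gates. Let $\mathcal L$ be a deterministic exact learner that takes at most $T=T(n,s)$ steps on every gate of $\mathcal B$ with at most $n$ inputs and size at most $s$. Suppose that the gates of the target belong to $\mathcal B$ and have size at most $s$.

Our algorithm starts with $J=\emptyset$ and works in *epochs*, each consisting of two phases. An epoch ends as soon as $J$ or some set $K(i,j)$ grows. When a variable $z$ joins $J$, we set $K(z,j)=\{z,j\}$ for all other $j\in J$. Only $J$, its witnesses in $f$, and the sets $K(i,j)$ are retained between epochs.

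### 4.1 Phase 1: contracting stable sets

We construct restrictions $f_0,f_1,\dots$ of $f$ on variable sets $W_0\supset W_1\supset\cdots$, starting with $f_0=f$ and $W_0=V$. Each variable in $J\cap W_\ell$ will have a known witness in $f_\ell$.

While $|J\cap W_\ell|\ge2$, choose a smallest stable set $A_\ell$ in $W_\ell$ and a variable $r_\ell\in A_\ell$. Let $p$ be the witness for $r_\ell$ in $f_\ell$. Let $c_\ell$ be the part of $p$ outside $A_\ell$. For $b\in\{0,1\}$, let $y^b$ be the part of $p$ on $A_\ell$, with $r_\ell$ set to $b$. Define
$$g_\ell(y)=f_\ell(y,c_\ell).$$
Then $g_\ell(y^b)=b$. By Lemma 6, $g_\ell$ is a gate of $\mathcal B$ of size at most $s$.

We let $r_\ell$ stand for the output of this gate. Put $W_{\ell+1}=(W_\ell\setminus A_\ell)\cup\{r_\ell\}$ and, for assignments $u$ to $W_\ell\setminus A_\ell$, define
$$f_{\ell+1}(b,u)=f_\ell(y^b,u),\qquad \pi_\ell(y,u)=(g_\ell(y),u).$$
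Each of $g_\ell$, $f_{\ell+1}$ and $\pi_\ell$ can be evaluated with one membership query. An assignment $x$ to $W_\ell$ is a *conflict* if $f_\ell(x)\ne f_{\ell+1}(\pi_\ell(x))$.

**Lemma 7.** *Given a conflict, $O(n^2)$ membership queries suffice to enlarge some $K(i,j)$ while preserving (1).*

*Proof.* Let $(y,u)$ be the conflict and let $b=g_\ell(y)$. Then $f_\ell(y,u)\ne f_\ell(y^b,u)$, whereas $g_\ell(y)=g_\ell(y^b)$. So $f_\ell(\cdot,u)$ is nonconstant, and it differs from the nonconstant function $g_\ell=f_\ell(\cdot,c_\ell)$ at $y$ or at $y^b$.

Lemma 4 yields a variable $z\in(\Lambda(A_\ell)\cap W_\ell)\setminus A_\ell$ and a witness. Since $f_\ell$ is a restriction of $f$, the witness extends to one in $f$. Add $z$ to $J$ if necessary, and add it to $K(i,j)$ for some distinct $i,j\in A_\ell$. By Lemma 6, this preserves (1). By stability, $z$ was not already in $K(i,j)$. ∎

Whenever the algorithm meets a conflict, it applies Lemma 7 and ends the epoch.

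It remains to supply witnesses in $f_{\ell+1}$. For $r_\ell$, the assignment $(0,c_\ell)$ is one. Any other $v\in J\cap W_{\ell+1}$ lies outside $A_\ell$. Its witness in $f_\ell$ gives two assignments that differ only in $v$ and have different values. Their images under $\pi_\ell$ also differ only in $v$. Either one of the two assignments is a conflict, or the images give a witness for $v$ in $f_{\ell+1}$.

### 4.2 Phase 2: processing counterexamples

Suppose that Phase 1 ends, without a conflict, at level $L$. If $J=\emptyset$, we propose the constant $f(\mathbf 0)$. A counterexample then yields a witness for a first variable, and the epoch ends.

Otherwise $J\cap W_L$ consists of one variable $r$. For each $\ell<L$, run a copy of $\mathcal L$ on $g_\ell$ until it poses an equivalence query $h_\ell$. Our hypothesis $h$ applies the maps $\pi_0,\dots,\pi_{L-1}$ in turn, with $h_\ell$ in place of $g_\ell$, and outputs the coordinate $r$.

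Given a counterexample $x^0$, compute $x^{\ell+1}=\pi_\ell(x^\ell)$ for all $\ell<L$, using membership queries. Apply the first of the following cases that holds.

1. *Some $x^\ell$ is a conflict.* The epoch ends by Lemma 7.

2. *Some $h_\ell$ differs from $g_\ell$ on the restriction of $x^\ell$ to $A_\ell$.* Pass this counterexample to the corresponding copy of $\mathcal L$. Run that copy until its next equivalence query, and propose the updated $h$.

3. *Neither of the above.* Then $f(x^0)=f_L(x^L)$ and $h(x^0)=x^L_r$, so $f_L(x^L)\ne x^L_r$. Take the witness for $r$ in $f_L$ and set $r$ to $x^L_r$. On this assignment, $f_L$ has the value $x^L_r$. We thus have two assignments that agree on $r$ and have different values. They yield a witness for a variable in $W_L\setminus\{r\}$. That variable is not in $J$, so we add it and end the epoch.

### 4.3 Correctness and Complexity of the Algorithm

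Every epoch but the last increases $|J|+\sum_{\{i,j\}}|K(i,j)|$, a quantity that never exceeds $n^3$.

Within an epoch there are fewer than $n$ levels, and Phase 1 asks $O(n)$ membership queries per level. Each copy of $\mathcal L$ receives correct answers about a fixed gate of $\mathcal B$ of size at most $s$, so it takes at most $T$ steps. Case 2 therefore occurs at most $nT$ times. Tracing a counterexample costs $O(n)$ queries, and ending the epoch costs $O(n^2)$.

Hence the algorithm reaches an accepted equivalence query after $O(n^3)$ epochs of $O(n^2T)$ queries each. We have proved the following.

**Theorem 8.** *Let $\mathcal B$ be a closed basis of monotone gates that has a deterministic exact learner with running time $T(n,s)$. Then read-once formulas over $\mathcal B$, with $n$ variables and gates of size at most $s$, can be learned exactly with $O(n^5\,T(n,s))$ queries, in time polynomial in $n$ and $T(n,s)$.*

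Monotone DNFs have a deterministic polynomial-time exact learner (Angluin, 1988). By Theorem 8, so do their read-once compositions of arbitrary depth.

A gate is *unate* if negating some of its inputs makes it monotone.

**Corollary 9.** *Read-once formulas over unate gates of fan-in at most $k$ can be learned exactly with $O(n^3)$ proper equivalence queries and $O(n^5+2^kn^4)$ membership queries, in time $2^{O(k)}n^{O(1)}$.*

*Proof.* Pushing negations to the leaves gives a formula with monotone gates of the same fan-in. By Lemma 6, $|A_\ell|\le k$, so $g_\ell$ can be tabulated with $2^k$ queries. We take $h_\ell=g_\ell$. The hypothesis is then proper, and Case 2 never occurs. Each epoch uses at most one equivalence query and $O(n^2+2^kn)$ membership queries. ∎

## 5 Hardness of Learning with Arbitrary Gates

Fix $k\ge2$, and put
$$d=\lfloor(k+2)/4\rfloor,\qquad t=2d-1.$$
Note that $d+1\le2t\le k$. Let $\varphi$ be a formula on variables $x_1,\dots,x_m$, of depth at most $D$, with binary AND and OR gates and with literals at its leaves. We shall encode $\varphi$ by a function in $\mathcal R_k$ whose membership queries can be simulated using those of $\varphi$.

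### 5.1 Formulas That Detect Errors

Let $\mathrm{EQ}(u)$ be $1$ if all bits of $u$ are equal, and $0$ otherwise. For $\circ\in\{\wedge,\vee\}$ and $u,v\in\{0,1\}^t$, define
$$
\Gamma_\circ(u,v)=
\begin{cases}
\mathrm{maj}(u)\circ\mathrm{maj}(v)&\text{if }\mathrm{EQ}(u)=\mathrm{EQ}(v)=1,\\
\neg\big(\mathrm{maj}(u)\circ\mathrm{maj}(v)\big)&\text{otherwise.}
\end{cases}
$$

We build a read-once formula $\widehat\varphi$ whose variables are called *slots*. Each slot has a type in $\{1,\dots,m\}$.

- If $\varphi$ is a literal of $x_i$, then $\widehat\varphi$ is the same literal of a new slot of type $i$.
- If $\varphi=\varphi_1\circ\varphi_2$, then $\widehat\varphi$ applies $\Gamma_\circ$ to $t$ copies of $\widehat\varphi_1$ and $t$ copies of $\widehat\varphi_2$, all on disjoint slots.

Let $\Phi$ be the conjunction of $d+1$ disjoint copies of $\widehat\varphi$. It has at most
$$h=(d+1)(2t)^D$$
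slots, and the number of slots of each type is a multiple of $d+1$.

Given $x\in\{0,1\}^m$ and an assignment to the slots, an *error* is a slot of some type $i$ whose value is not $x_i$.

**Lemma 10.** *If there is no error, then $\Phi$ has the value $\varphi(x)$. If the number of errors is between $1$ and $d-1$, then $\Phi$ has the value $0$.*

*Proof.* We first show by induction that $\widehat\varphi$ has the value $\varphi(x)$ when it contains no error, and the value $\neg\varphi(x)$ when it contains between $1$ and $d-1$ errors. This is clear for a literal.

Let $\varphi=\varphi_1\circ\varphi_2$. If there is no error, both arguments of $\Gamma_\circ$ are constant vectors with the correct values. Suppose there are between $1$ and $d-1$ errors. By induction, the copies with a wrong value are exactly those that contain an error. Their number is at least $1$ and at most $d-1<t/2$. Thus both majorities are correct, while at least one argument is not constant. The output is $\neg\varphi(x)$.

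The first statement of the lemma follows. Under the hypothesis of the second, some copy of $\widehat\varphi$ in $\Phi$ contains an error and some copy contains none. These two copies have opposite values, so the conjunction is $0$. ∎

### 5.2 Hiding the Slots

Let $r$ be a multiple of $d+1$ such that
$$H:=h+\lceil(d+2)\log_2r\rceil\le r.$$
For each type $i$, add *decoy* positions until slots and decoys of that type number $r$ in total. Divide the decoys of each type into *blocks* of size $d+1$.

Take $n=mr$ variables, arranged in groups $V_1,\dots,V_m$ of size $r$. Independently for each $i$, place the variables of $V_i$ in the positions of type $i$ by a uniformly random bijection. This defines a random function
$$F=\Phi\wedge\bigwedge_{\text{blocks }B}\mathrm{EQ}(B).$$
Writing the conjunctions with binary gates shows that $F\in\mathcal R_k$.

For $x\in\{0,1\}^m$, let $\widehat x$ give every variable in $V_i$ the value $x_i$. Call such assignments *clean*. By Lemma 10, $F(\widehat x)=\varphi(x)$ for every placement.

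**Lemma 11.** *For every fixed assignment $z$ that is not clean, $\Pr[F(z)=1]\le2H^{d+1}/r^d$.*

*Proof.* Let $x_i$ be a most frequent value of $z$ on $V_i$. Let $E_i$ be the set of variables of $V_i$ with the other value, and let $e_i=|E_i|\le r/2$. Since $z$ is not clean, $\sum_ie_i\ge1$.

Call $E_i$ *aligned* if its positions form a union of slots and whole blocks. If $F(z)=1$, then every $E_i$ is aligned. There are four cases.

(i) *$\sum_ie_i<d$.* No $E_i$ can contain a block. If all are aligned, then all their members occupy slots, and Lemma 10 gives $F(z)=0$.

(ii) *$\sum_ie_i\ge d$, and every $e_i<d$.* Again all members of the sets $E_i$ must occupy slots. This has probability at most $\prod_i(h/r)^{e_i}\le(h/r)^d$.

(iii) *Some $i$ has $d\le e_i\le H$.* If $E_i$ is aligned, then either all its members occupy slots, or it contains a block. There are at most $r$ blocks of type $i$. The probability is therefore at most
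$$(h/r)^d+r\,(e_i/r)^{d+1}\le2H^{d+1}/r^d.$$

(iv) *Some $i$ has $e_i>H$.* Let $\eta$ be the binary entropy of $e_i/r$. As $e_i\le r/2$, we have $\eta\ge2e_i/r$. The positions of $E_i$ are uniformly distributed over $\binom r{e_i}\ge2^{r\eta}/(r+1)$ sets. The number of aligned sets among these is at most
$$2^h\sum_{j\le e_i/(d+1)}\binom{r/(d+1)}{j}\le2^{h+r\eta/(d+1)}\le2^{h+r\eta/2}.$$
The probability is therefore at most
$$(r+1)\,2^{h-r\eta/2}\le(r+1)\,2^{h-e_i}\le(r+1)\,r^{-d-2}\le r^{-d}.\qquad∎$$

### 5.3 The Reduction

Fix $\gamma>0$. Suppose that $\mathcal A$ is a polynomial-time PAC learner for $\mathcal R_k$ that asks at most $n^{d-\gamma}$ membership queries for all sufficiently large $n$. We use it to learn an unknown formula $\varphi$ with $m$ variables and at most $s$ leaves.

Every such formula has an equivalent formula of depth $D=O(\log(s+1))$ with negations only at the leaves (Spira, 1971). As $k$ is fixed, $h$ is polynomial in $s$. We can thus choose a sufficiently large multiple $r$ of $d+1$, polynomial in $m$ and $s$, with
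$$H\le r\qquad\text{and}\qquad r^\gamma\ge8m^dH^{d+1}.$$

Run $\mathcal A$ on $n=mr$ variables, stopping it if it exceeds its time or query bound, and respond as follows.

- When it requests an example, draw $(x,\varphi(x))$ and return $(\widehat x,\varphi(x))$.
- When it queries a clean assignment $\widehat x$, query $\varphi(x)$ and return the answer.
- When it queries any other assignment, return $0$.

If $\mathcal A$ outputs a circuit $C$, output the circuit $x\mapsto C(\widehat x)$.

**Claim 12.** *With probability at least $1/2$, the output has error at most $1/4$.*

*Proof.* The simulation does not involve the placement that defines $F$. Fix the examples and the random choices of $\mathcal A$. This fixes the queries of the simulated run. By Lemma 11, the probability over the placement that some simulated answer disagrees with $F$ is at most
$$(mr)^{d-\gamma}\cdot\frac{2H^{d+1}}{r^d}\le\frac14.$$
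Outside this event, the simulated run coincides with the run of $\mathcal A$ on the target $F$, under the distribution of $\widehat x$. For every placement, that run succeeds with probability at least $3/4$. Since $F(\widehat x)=\varphi(x)$, the claim follows. ∎

The simulation runs in polynomial time, so we obtain our main lower bound.

**Theorem 13.** *Suppose that formulas are hard to learn. Let $k\ge2$ and $\gamma>0$ be fixed. Then no polynomial-time PAC learner, and no polynomial-time exact learner, learns $\mathcal R_k$ with at most $n^{\lfloor(k+2)/4\rfloor-\gamma}$ membership queries for all sufficiently large $n$.*

**Corollary 14.** *Suppose that formulas are hard to learn. Then the following hold for both exact and PAC learning.*

1. *The classes $\mathcal R_k$ are not learnable in time $g(k)\,n^{o(k)}$, for any function $g$.*
2. *If $k(n)\to\infty$, then $\mathcal R_{k(n)}$ is not learnable in polynomial time.*
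3. *Read-once formulas whose gates are decision trees of size at most $s$ are not learnable in time polynomial in $n$ and $s$.*

*Proof.* In each case, a learner would contradict Theorem 13 for a sufficiently large fixed $k$. For the third, note that every gate of fan-in $k$ has a decision tree with at most $2^k$ leaves. ∎

Decision trees are exactly learnable in polynomial time (Bshouty, 1995). So the third statement shows that monotonicity cannot be dropped from Theorem 8.

**Remark 15.** A computational assumption is necessary in Theorem 13. For fixed $k$, the class $\mathcal R_k$ has $2^{O(n\log n)}$ members. With unlimited time, it is therefore PAC learnable from $O(n\log n)$ examples and no membership queries.

**Remark 16.** The only gates of $F$ that are not symmetric are the gates $\Gamma_\circ$, and these are symmetric within each of two groups of inputs. Under the same assumption, the polynomial-time result of Bshouty et al. (1995) for symmetric gates therefore does not extend to gates with two groups of symmetric inputs.

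## 6 Learning with Proper Equivalence Queries

For proper queries we need no assumption. Following the method of Hellerstein et al. (1996), the teacher answers for as long as possible according to a function outside the class.

**Lemma 17.** *If $|U|>k\ge2$, then $\mathrm{EQ}(U)\notin\mathcal R_k$.*

*Proof.* Suppose that a read-once formula of fan-in at most $k$ computes $\mathrm{EQ}(U)$, and fix all variables outside $U$. Choose a lowest node that has at least two variables of $U$ below it, and let $A$ be the set of these variables. Then $2\le|A|\le k<|U|$.

All nonconstant functions obtained by fixing $U\setminus A$ must be equal up to negation. But fixing these variables to $1$ gives the AND of $A$, and fixing them to $0$ gives the NOR of $A$. These two functions are neither equal nor complementary. ∎

Fix $k\ge2$ and let $n$ be large. By leaving fewer than $k$ variables unused, we may assume that $k$ divides $n$. Choose a uniformly random partition $P$ of the variables into blocks of size $k$. The target is
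$$f_P=\bigwedge_{B\in P}\mathrm{EQ}(B)\in\mathcal R_k.$$

The teacher maintains a set of *disclosed* blocks, initially empty. Let $U$ be the union of the other blocks, and put
$$f^*=\mathrm{EQ}(U)\wedge\bigwedge_{B\text{ disclosed}}\mathrm{EQ}(B).$$
The teacher uses the strategy below while fewer than $n/(2k)$ blocks are disclosed. During this time $f^*\notin\mathcal R_k$, by Lemma 17 and because $\mathcal R_k$ is closed under fixing variables.

Each query is handled by *testing* an assignment $z$. For a membership query, $z$ is the queried assignment. For a proper equivalence query, $z$ is the first assignment on which the hypothesis differs from $f^*$.

- If $f_P(z)=f^*(z)$, the test is a *miss*. The teacher returns the value $f^*(z)$ or the counterexample $z$, as appropriate. This answer is correct for $f_P$.
- Otherwise the test is a *hit*. Then $z$ is constant on every block, but not on $U$. It splits $U$ into two parts according to value. The teacher discloses all blocks of the smaller part, breaking ties by a fixed rule, updates $f^*$, and handles the same query again.

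No equivalence query is accepted while this strategy is in use. Put $\mu=(3k/n)^{k-1}$.

**Claim 18.** *Let $N$ be the number of blocks that the strategy discloses during the first $Q$ queries of a deterministic learner. Then $\mathbb E[2^{N/2}]\le(1+\mu)^{Q+n}$.*

*Proof.* There are at most $Q$ misses and at most $n$ hits. For $I\subseteq\{1,\dots,Q+n\}$, consider a modified run in which tests whose index is not in $I$ are declared misses without consulting $P$. This run stops if a test in $I$ is not a hit, or if the learner fails to pose a legal query. Let $Z_I$ be $2^{N_I/2}$ if all tests in $I$ are performed and are hits, where $N_I$ is the number of blocks disclosed in this run. Otherwise let $Z_I=0$.

In the modified run, the history depends on $P$ only through the disclosed blocks. Given the history, the partition of $U$ is thus uniform. Suppose it has $b>n/(2k)$ blocks. A test can be a hit only if the smaller part has $jk$ elements for some integer $1\le j\le b/2$. It is then a hit with probability at most
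$$\binom bj\Big/\binom{bk}{jk}\le\binom bj^{-(k-1)}\le(j/b)^{j(k-1)}.$$
Such a hit contributes a factor $2^{j/2}$ to $Z_I$. The product of the probability and this factor is at most $(\sqrt2\,j/b)^{j(k-1)}$. The logarithm of this expression is convex in $j$. For large $b$, comparing the endpoints $j=1$ and $j=b/2$ shows that its maximum is $(\sqrt2/b)^{k-1}\le\mu$.

It follows that $\mathbb E[Z_I]\le\mu^{|I|}$. The true run equals the modified run for its own set of hits, so $2^{N/2}\le\sum_IZ_I$. Summing over $I$ proves the claim. ∎

By Markov's inequality, the learner finishes within $Q$ queries with probability at most
$$e^{\mu(Q+n)}\,2^{-n/(4k)}.$$
This tends to $0$ for $Q=\lfloor n/(8k\mu)\rfloor=\Theta(n^k)$. Averaging over the random choices of a randomized learner gives the same bound.

**Theorem 19.** *For every fixed $k\ge2$, every deterministic or bounded-error randomized learner that identifies $\mathcal R_k$ with membership queries and proper equivalence queries asks $\Omega(n^k)$ queries in the worst case.*

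## 7 Conclusions

Efficient exact learnability passes from single gates to read-once formulas for every closed basis of monotone gates. Under standard cryptographic assumptions it does not do so in general, and decision trees are a counterexample. For arbitrary gates of fan-in $k$, polynomial-time learning then takes $n^{\Theta(k)}$ membership queries, whereas $2^kn^{O(1)}$ suffice for unate gates.

We have not determined the exact exponents. For polynomial-time learners with unrestricted hypotheses, the exponent lies between $\lfloor(k+2)/4\rfloor$ and $k+2$. For proper equivalence queries, it lies between $k$ and $k+2$. We have also made no attempt to optimize the factor $n^5$ in Theorem 8.
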